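# Optimal Entrywise Recovery and the Price of Adaptivity in Semi-Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a $\mu$-incoherent rank-$r$ matrix in $\mathbb R^{d\times d}$ whose entries carry fixed noise of size at most $\Delta$. Each entry is revealed with probability $p$, and an adversary reveals more. Kelner, Li, Liu, Sidford and Tian [16] achieved entrywise error $\mathrm{poly}(\mu,r,\log d)\Delta$ when the adversary cannot see the random sample, and left the adaptive case open.

We determine how the optimal error depends on the number $B$ of entries that the adversary may add after seeing the sample. For $B=0$ and $pd\ge\mathrm{poly}(\mu,r,\log d)$, we achieve error $O(\mu r\Delta)$ in nearly-linear time. This is optimal up to a constant for $\mu\ge4$ and $p\le1/5$. For $B=d^\beta$ with fixed $\beta>0$, the optimal error is
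$$\Delta\cdot\min(B,d)^{\frac{\log r}{2\log(pd)}+o(1)}.$$
This holds for constant $\mu\ge 6$, $r\gtrsim\log d$, and $r^{1+\eta}\log^2d\lesssim pd\le d^{o(1)}$, with any fixed $\eta>0$. The upper bound is attained in almost-linear time. The lower bound applies to every estimator, even with i.i.d. Gaussian noise. Hence the guarantee of [16] cannot be extended to an adaptive adversary.

## 1 Introduction

How much harm can additional data do? A semi-random model makes this question precise by letting an adversary enlarge a random sample with further valid observations. Such models are mostly used to expose algorithms that lean too heavily on the sampling distribution. The usual expectation is that a better algorithm will restore the original guarantee.

In matrix completion, we observe some entries of $\mathbf Y=\mathbf M+\mathbf N$, where $\mathbf M$ has low rank and $\|\mathbf N\|_\infty\le\Delta$. Here $\|\cdot\|_\infty$ is the largest absolute entry. Without noise the expectation is correct, since extra entries only add valid constraints to nuclear norm minimization [6].

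Cheng and Ge [10] gave the first fast algorithm for the semi-random problem. Kelner, Li, Liu, Sidford and Tian [16] gave one that reaches high accuracy and tolerates noise. With $p=\mathrm{poly}(\mu,r,\log d)/d$, it estimates every entry to within $\mathrm{poly}(\mu,r,\log d)\Delta$, when $\|\mathbf M\|_\infty/\Delta$ is polynomially bounded. Two issues remain.

- **Noise overhead.** The error exceeds $\Delta$ by a large polynomial, and no matching lower bound is given.
- **Adaptivity.** The extra entries must be chosen without looking at the random ones. The analysis needs this for sample splitting, and removing it is posed as an open direction [16, footnote 8].

Both are part of one question.

*What entrywise accuracy is possible, and how does it depend on the adversary's ability to react to the sample?*

### 1.1 Our results

Throughout, $\mathbf M\in\mathbb R^{d\times d}$ has rank at most $r$ and need not be symmetric. It is *$\mu$-incoherent*: the orthogonal projectors onto its column span $U$ and row span $V$ have diagonal entries at most $\mu r/d$. We write $D=pd$ and use $C$ for large absolute constants. We assume $\mu\ge1$ and that $d$ is sufficiently large.

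**Definition 1** ($B$-adaptive model). The matrices $\mathbf M,\mathbf N$ and an arbitrary set $F$ of entries are fixed first. Next, a set $\Omega^\star$ is drawn that contains each entry independently with probability $p$. The adversary sees all of this and picks a set $F'$ of at most $B$ entries. The algorithm receives $\Omega=\Omega^\star\cup F\cup F'$, the values of $\mathbf Y$ on $\Omega$, and the parameters $r,\mu,p,B$ and $\Delta>0$. Its coins are private. We set $m=|\Omega|+d$.

The model of [16] reveals entries independently with unknown probabilities $p_{ij}\ge p$. It is the case $B=0$ with a random $F$. The fully adaptive model is $B=\infty$.

Our first result identifies the optimal noise overhead for $B=0$.

**Theorem 1.** *Let $B=0$.*

1. *If $D\ge(\mu r\log d)^C$, an algorithm returns, with probability $1-O(d^{-2})$, a matrix $\widehat{\mathbf M}$ of rank at most $r$ with*
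$$\|\widehat{\mathbf M}-\mathbf M\|_\infty\le170\,\mu r\,\Delta .$$
*It runs in time $m\cdot\mathrm{poly}(\mu,r,\log d,\log(2+\|\mathbf M\|_\infty/\Delta))$.*
2. *If $\mu\ge4$ and $\mu r\le d$, every estimator has entrywise error at least $\mu r\Delta/2$ with probability at least $(1-p)/2$ on some instance of rank exactly $r$.*

Our main results concern adaptive adversaries. Define
$$\theta_+=\frac{\log(4096\,\mu r)}{2\log D},\qquad\theta_-=\frac{\log\big(r/(10^4\log^2D)\big)}{2\log D}.$$

**Theorem 2.** *Let $\eta\in(0,1]$, $D\ge C(\mu r)^{1+\eta}\log^2d$ and $1\le B\le\infty$. An algorithm returns, with probability $1-O(d^{-2})$, a matrix $\widehat{\mathbf M}$ of rank $O(r\log d)$ with*
$$\|\widehat{\mathbf M}-\mathbf M\|_\infty\le D^{O(1/\eta)}\cdot\min(B,d)^{\theta_+}\,\Delta .$$
*It runs in time $m\cdot D^{O(1/\eta)}\cdot\mathrm{polylog}(2+\|\mathbf M\|_\infty/\Delta)$.*

**Theorem 3.** *Let $C\log d\le r\le D\le d^{1/20}$ and $D^3\le B\le d$. For every estimator there is a $B$-adaptive instance on which, with probability at least $2/5$,*
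$$\|\widehat{\mathbf M}-\mathbf M\|_\infty\ge r^{-3}B^{\theta_-}\Delta .$$
*The instance has $\mu=6$, $F=\emptyset$, condition number at most $9$, and $\|\mathbf M\|_\infty\le d^3\Delta$. The bound also holds for a random $\mathbf M$ when $\mathbf N$ has i.i.d. $\mathcal N(0,\Delta^2/(9\log d))$ entries, independent of $\mathbf M$ and $\Omega^\star$.*

For constant $\mu$, the two exponents differ by $o(1)$, which gives the following.

**Corollary 1.** *Fix $\mu\ge6$, $\eta\in(0,1]$ and $\beta>0$. Let $r\ge C\log d$, $C(\mu r)^{1+\eta}\log^2d\le D\le d^{o(1)}$ and $B=d^\beta$. The smallest entrywise error that can be guaranteed with probability $2/3$ is*
$$\Delta\cdot d^{\,\min(\beta,1)\frac{\log r}{2\log D}+o(1)}.$$

For example, take $r=\log^ad$ and $D=\log^bd$ with $a>1$ and $b>a+2$. By Theorem 2, any number of entries added obliviously leaves the error at $\mathrm{polylog}(d)\Delta$. Yet $d$ entries added adaptively, a vanishing fraction of the sample, raise it to $d^{a/(2b)+o(1)}\Delta$. This exponent can be arbitrarily close to $1/2$. It is positive for every $b$, so no choice of polynomials makes the theorem of [16] true for adaptive adversaries.

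Our results have three limitations. The polynomial sampling rate in Theorem 1 is large. Theorems 2 and 3 do not give sharp rates for bounded rank or for $B=\mathrm{poly}(D)$. The hard instances in Theorem 3 have a polynomially large signal-to-noise ratio.

### 1.2 Our techniques

The lower bound rests on a *cascade*. A large change in one row can be cancelled on its observed entries by smaller changes in the neighboring columns, which can be cancelled in turn. Each level gains a factor of about $\sqrt r$ and involves $D$ times as many entries. We show that the adversary can forge evidence for a cascade by selecting entries of a noise matrix it does not control.

The algorithm removes errors at the same rate. It also uses fresh samples to certify most columns. We show that $B$ adaptive entries can spoil at most $B$ certificates, so only about $\log_DB$ levels must be paid for.

### 1.3 Related work

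**Matrix completion.** For noiseless uniform samples, Chen [8] proved that nuclear norm minimization needs only $O(\mu rd\log^2d)$ entries. We use his dual certificate, in the manner of the stability analysis of [5]. Fast algorithms were given in [15], and recently at near-optimal and optimal sampling rates in [4, 13]. Entrywise bounds for independent noise appear in [1, 9, 21], and for non-uniform sampling in [24]. None of these works treats adaptive additions.

From [15, 16] we take the plan of verifying a set of columns and regressing on them. From [16] we also take the use of matchings to limit the influence of extra entries.

**Semi-random models.** Moitra, Perry and Wein [19] showed that a monotone adversary moves the information-theoretic threshold for community detection. Canonne et al. [7] separated oblivious from adaptive contamination in mean testing. Adaptive insertions of correctly labeled examples are studied in [17].

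**Other ingredients.** One level of our cascade is the square-root error amplification known from misspecified linear regression [11, 18]. Our repair step is analogous to expander decoding [20] and is computed by successive projections [3]. The union bound over the adversary's choices is the description-length argument of adaptive data analysis [12].

## 2 Technical overview

We view sets of entries as bipartite graphs on rows and columns, and write $\nu=\mu r$.

**Forging a cascade.** A cascade on $B$ edges is a perturbation $\mathbf H$ that keeps $\mathbf M$ low-rank, is at most $\Delta$ on the observed entries, and is about $r^{\frac12\log_DB}\Delta$ somewhere else. The genuine samples are centered at $\mathbf M$. Near the cascade, the adversary adds about as many entries whose noise makes them look centered at $\mathbf M+\mathbf H$. A second-moment calculation shows that a typical Gaussian matrix contains such entries. The estimator cannot tell which half of these observations is genuine.

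**Sweeps.** Suppose the column errors are at most $a$, apart from an unknown excess of root mean square $b\ll a$. We refit the rows one at a time, raising the tolerances of the columns as little as needed. The true tolerances remain feasible however many entries are added. Local sparsity of $\Omega^\star$ then gives row errors with parameters about $(\sqrt\nu\,a,\sqrt{\nu/D}\,b)$.

**Limiting the number of sweeps.** Sweeps alone need $\log_Dd$ rounds to remove the excess. To do better, we test the columns of an initial estimate on fresh entries. We then alternate sweeps with resetting the certified columns to their initial values. This keeps $a$ fixed while $b$ falls to about $a\sqrt{B/d}$.

**The factor $\mu r$.** When $B=0$, we run an online learner that faces fresh entries in each round. Its regret bound forces a round with few independent violations, and that round certifies most columns at accuracy $O(\Delta)$. Extrapolating once along rows and once along columns costs $\sqrt\nu$ each time.

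## 3 Preliminaries

Let $\nu=\mu r$, $\Gamma=64\sqrt\nu$ and $q=\Gamma/\sqrt D$, so that $D^{\theta_+}=\Gamma$. In the upper bounds we always have $q\le1/4$.

For a vector or matrix, $\|\cdot\|$ without a subscript is the **root mean square** of its entries. For $x,y\in\mathbb R^d$, let $x\cdot y=x^\top y/d$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ (nuclear norm) have their usual, unnormalized meanings.

The *column errors* of $\mathbf X$ are $c_j(\mathbf X)=\|(\mathbf X-\mathbf M)_{:j}\|$, and row errors are defined likewise. A nonnegative vector $v$ is *$(a,b)$-bounded* if $\|(v-a)_+\|\le b$.

Low-rank matrices are stored in factored form, and we count real arithmetic operations. The notation $\widetilde O$ hides factors polylogarithmic in $d$ and $2+\|\mathbf M\|_\infty/\Delta$.

**Fact 1.** *Every $z\in U\cup V$ has $\|z\|_\infty\le\sqrt\nu\|z\|$. For each row $i$ there is an $x$ with $\|x\|\le\sqrt\nu$ and $x\cdot\mathbf M_{:j}=\mathbf M_{ij}$ for all $j$. The same holds for columns.*

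The first claim is Cauchy–Schwarz. For the second, take $x=d\,\mathbf\Pi_Ue_i$.

The *defect* of a vector $x_i$ for row $i$ is the vector $z_i\in V$ given by $z_i(j)=x_i\cdot\mathbf M_{:j}-\mathbf M_{ij}$.

Let $\mathbf M=\mathbf U\mathbf\Sigma\mathbf V^\top$ be a compact SVD. The tangent space $\mathcal T$ at $\mathbf M$ has orthogonal projector $\mathbf H\mapsto\mathbf H_{\mathcal T}=\mathbf\Pi_U\mathbf H+\mathbf H\mathbf\Pi_V-\mathbf\Pi_U\mathbf H\mathbf\Pi_V$. Put $\mathbf H_\perp=\mathbf H-\mathbf H_{\mathcal T}$.

**Definition 2** (Good graph). A graph $G$ is *$D$-good* if:

- (G1) All degrees are at most $2D$.
- (G2) $\sum_{e\in G}\mathbf H_e^2\ge\frac12dD\|\mathbf H\|^2$ for all $\mathbf H\in\mathcal T$.
- (G3) Some $\mathbf S$ supported on $G$ has $\mathbf S_{\mathcal T}=\mathbf U\mathbf V^\top$ and $\|\mathbf S_\perp\|_{\rm op}\le3/4$.
- (G4) Every set of $w\le d/D^3$ vertices spans at most $2w$ edges.

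**Lemma 1.** *If $D\ge C\nu\log^2d$, a graph with independent edges of probability $D/d$ is $D$-good with probability $1-O(d^{-3})$.*

**Definition 3** (Anchoring). A set $\mathcal C$ of columns *anchors* row $i$ in $G$ if
$$\sum_{j\in\mathcal C:\,(i,j)\in G}z(j)^2\ge\frac D8\|z\|^2\quad\text{for all }z\in V.$$

By (G2) applied to $e_iz^\top$, the set of all columns anchors every row of a good graph.

## 4 Outline of the proofs

Theorem 2 follows from four propositions. The first describes repeated sweeps and is proved in Appendix B.

**Proposition 1.** *Let $\Omega'\subseteq\Omega$ contain a $D$-good graph. Let $\mathbf X_0$ have rank $R$ and $(a,b)$-bounded column errors, with $a\ge\max(\Delta,7D^2b)$. Put $a_t=\Gamma^ta$ and $b_t=q^tb$. From $\Omega'$ we can compute matrices $\mathbf X_1,\mathbf X_2,\dots$ of rank at most $R$, each in time $\widetilde O(m\,\mathrm{poly}(R)\log(2+\Delta/b_t))$, with the following property.*

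*For odd $t$, the row errors of $\mathbf X_t$ are $(a_t,b_t)$-bounded. Moreover $\mathbf X_t-\mathbf M=\mathbf P+\mathbf E$, where the rows of $\mathbf P$ lie in $V$ and*
$$|\mathbf P_{ij}|\le\sqrt\nu(a_t+\alpha_i),\qquad|\mathbf E_{ij}|\le\sqrt\nu(a_t+\beta_j),\qquad\|\alpha\|,\|\beta\|\le b_{t-1},\tag{1}$$
*for some $\alpha,\beta\ge0$. For even $t\ge2$, the same holds with rows and columns exchanged.*

The second gives small average error, for any number of added entries (Appendix C).

**Proposition 2.** *Let $D$ be as in Theorem 2, and let $\Omega'\subseteq\Omega$ contain a $D$-good graph. From $\Omega'$, in time $\widetilde O(mD^{O(1/\eta)})$ and with probability $1-d^{-3}$, we can compute $\mathbf X_0$ of rank at most $r$ with $\|\mathbf X_0-\mathbf M\|\le\delta_0$, for a known $\delta_0\in[\Delta,D^{O(1/\eta)}\Delta]$.*

The last two exploit the budget $B$ (Appendix D). Both are stated under the hypotheses of Theorem 2 and within its running time.

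**Proposition 3.** *We can compute $\mathbf X^\sharp$ of rank at most $r$, a number $a_\star\in[\Delta,D^{O(1/\eta)}\Delta]$, and a set $\mathcal C$ of columns such that, with probability $1-O(d^{-3})$:*

1. *$\|\mathbf X^\sharp-\mathbf M\|\le a_\star$, and $\mathcal C$ omits at most $2d/D^8$ columns;*
2. *$c_j(\mathbf X^\sharp)\le a_\star$ for all but $B$ columns $j\in\mathcal C$;*
3. *$\mathcal C$ anchors all but $B$ rows in $\Omega^\star$.*

**Proposition 4.** *Suppose these conclusions hold, $\Omega^\star$ is $D$-good, and $1\le B\le d/D^{10}$. Let $a=D^3a_\star$ and $\sigma=\Gamma^3a\sqrt{B/d}\le a_\star$. We can compute a matrix of rank $O(r\log d)$ with $(\Gamma^2a,3\sigma)$-bounded column errors.*

*Proof of Theorem 2.* Assume the events of Lemma 1 and Proposition 3, and let $a=D^3a_\star$. If $B\le d/D^{10}$, take the matrix from Proposition 4, with $b=3\sigma$ and $n=B$. Otherwise take $\mathbf X^\sharp$, with $b=a_\star$ and $n=d$. In both cases the column errors are $(\Gamma^2a,b)$-bounded, and
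$$b\le3a_\star,\qquad\sqrt d\,b\le3\Gamma^3a\sqrt n,\qquad n\le D^{10}\min(B,d).$$
Apply Proposition 1 with $t=1+\lceil\log_Dn\rceil$. In (1), every coordinate of $\alpha$ and $\beta$ is at most $\sqrt d\,q^{t-1}b\le3\Gamma^{t+2}a$. Therefore
$$\|\mathbf X_t-\mathbf M\|_\infty\le8\sqrt\nu\,\Gamma^{t+2}a\le8\sqrt\nu\,\Gamma^{14}a\,\min(B,d)^{\theta_+}.\qquad\square$$

The upper bound of Theorem 1 is proved in Appendix E, and both lower bounds in Appendix F.

## A Additional preliminaries

*Proof of Lemma 1.* Property (G1) follows from a Chernoff bound.

Let $\mathcal R$ be $p^{-1}$ times the restriction to $G$, and let $\mathcal P$ be the projector onto $\mathcal T$. Chen [8, Section 5, Proposition 2 and the verification of its conditions] proves the following for $D\ge C\nu\log^2d$, with probability $1-O(d^{-3})$. First, $\|\mathcal P\mathcal R\mathcal P-\mathcal P\|_{\rm op}\le1/2$. Second, some $\mathbf S'$ supported on $G$ has $\|\mathbf S'_{\mathcal T}-\mathbf U\mathbf V^\top\|_{\rm F}\le1/(4d)$ and $\|\mathbf S'_\perp\|_{\rm op}\le1/2$.

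The first statement gives (G2). For (G3), add $\mathcal R(\mathcal P\mathcal R\mathcal P)^{-1}(\mathbf U\mathbf V^\top-\mathbf S'_{\mathcal T})$ to $\mathbf S'$, with the inverse taken on $\mathcal T$. This correction has Frobenius norm at most $\sqrt{2/p}/(4d)\le1/4$.

A set violating (G4) has $w\ge9$, so we may assume $D^3\le d$. The expected number of such sets is at most
$$\sum_{9\le w\le d/D^3}\Big(\frac{2ed}w\Big)^w\Big(\frac{ewp}8\Big)^{2w}\le\sum_{9\le w\le d/D^3}\Big(\frac{D^2w}d\Big)^w\le\Big(\frac{D^2}d\Big)^9\sum_{w\ge9}w^9D^{9-w}=O(d^{-3}).\quad\square$$

**Fresh entries.** The algorithm gives each entry an independent uniform label in $[0,1]$, generating labels only for observed entries. Let $\Omega_s$ be the set of observed entries with label at most $s$. The *history at time $s$* consists of $\Omega_s$, its labels, and the algorithm's other coins.

A *scan* of an edge set visits the columns in order. It matches each column to a still unmatched neighbor, if there is one.

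**Lemma 2.** *Suppose $\Omega=\Omega^\star\cup F$ for a fixed $F$. Let $B\ge0$ be an integer, and condition on the history at time $s$.*

1. *Let $\mathcal V$ be a set of entries determined by the history, and suppose $\gamma(s'-s)D\ge10\log d$. Scan $\mathcal V\cap\Omega_{s'}$. Call a column* missed *if it stays unmatched although, at its turn, it has at least $\gamma d$ entries of $\mathcal V$ in unmatched rows. The probability of more than $B$ missed columns is at most $d^{-9(B+1)}$.*
2. *Let $s\le2/3$ and $D\ge C\nu\log d$. Let $\mathcal C$ be determined by the history and omit at most $d/(4\nu)$ columns. The probability that $\mathcal C$ fails to anchor more than $B$ rows in $\Omega^\star$ is at most $d^{-9(B+1)}$.*

*Proof.* The conditioning acts on each entry separately, so entries remain independent.

Each entry lies in $\Omega_{s'}$ with conditional probability at least $(s'-s)p$. Given the earlier columns, a column is therefore missed with probability at most $e^{-\gamma(s'-s)D}\le d^{-10}$. A union bound over sets of $B+1$ columns proves the first part.

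Each entry lies in $\Omega^\star$ with conditional probability at least $p/3$. Indeed, this probability is $p$ on $F$, it is $1$ on $\Omega_s\setminus F$, and it is at least $(1-s)p$ elsewhere. By Fact 1, $\sum_{j\in\mathcal C}z(j)^2\ge\frac34d\|z\|^2$ on $V$. So the quadratic form in Definition 3 has expectation at least $\frac D4\|z\|^2$, and each summand is at most $\nu\|z\|^2$. By the matrix Chernoff bound [22], a row is unanchored with probability at most $re^{-D/(32\nu)}\le d^{-10}$. Rows are independent, and the same union bound applies. $\square$

## B Sweeps

**Lemma 3** (One sweep). *Let $\mathbf X$ have rank $R$. Suppose we know $k\in[\Delta,\infty]^d$ and $b>0$ with $\|(c(\mathbf X)-k)_+\|\le b$. Given $\Omega'\subseteq\Omega$, we can compute $x_1,\dots,x_d$ in the column span of $\mathbf X$, with $\|x_i\|\le\sqrt\nu$, whose defects satisfy*
$$|z_i(j)|\le\sqrt\nu(4k_j+g_j)\quad\text{for all }(i,j)\in\Omega',$$
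*for some $g\ge0$ with $\|g\|\le4b$. The time is $\widetilde O(m\,\mathrm{poly}(R)\log(2+\Delta/b))$.*

*Proof.* Let $K_i$ be the set of $e\in\mathbb R^d_{\ge0}$ for which some $x$ with $\|x\|\le\sqrt\nu$ satisfies
$$|x\cdot\mathbf X_{:j}-\mathbf Y_{ij}|\le\Delta+\sqrt\nu(k_j+e_j)\quad\text{whenever }(i,j)\in\Omega'.\tag{2}$$
This set is closed and convex. By Fact 1 it contains $e^\star=(c(\mathbf X)-k)_+$. We may restrict $x$ to the column span of $\mathbf X$.

Start from $e=0$ and process the rows in order. For a given $x$, obtain $e(x)$ by raising the coordinates of $e$ just enough to satisfy (2). Minimize the convex function $\|e(x)-e\|^2$ to additive accuracy $(b/d)^2$. Call the result $x_i$, and replace $e$ by $e(x_i)$. This is an $R$-dimensional problem, which the ellipsoid method solves in time linear in the degree of row $i$, up to the stated factors.

The minimum value is the squared distance from $e$ to $K_i$. By convexity, the new vector is within $b/d$ of the projection of $e$ onto $K_i$. Projection does not increase the distance to $e^\star$. Hence at the end $\|e-e^\star\|\le2b$, and $g=e+e^\star$ has $\|g\|\le4b$.

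Coordinates of $e$ never decrease, so (2) holds for every row with the final $e$. Thus $|z_i(j)|\le2\Delta+\sqrt\nu(k_j+e_j)+\sqrt\nu\,c_j(\mathbf X)$, which gives the claim. $\square$

**Lemma 4.** *In Lemma 3, let $G\subseteq\Omega'$ be $D$-good and let $a\ge7D^2b$. There is $w\ge0$ with $\|w\|\le qb$ such that*
$$\|z_i\|\le\tfrac12\Gamma a'+w_i$$
*whenever $a'\ge a$ and $\{j:k_j\le a'\}$ anchors $i$ in $G$.*

*Proof.* The set $T=\{j:g_j>a\}$ has size at most $16db^2/a^2\le d/(3D^4)$. Together with its neighbors, it has at most $d/D^3$ vertices. By (G4), every nonempty subgraph on these vertices has a vertex of degree at most $4$. Removing such vertices one by one, we assign each edge to an endpoint, its *owner*, so that no vertex owns more than four edges.

Let $u_i^2$ be $1/D$ times the sum of $g_j^2$ over edges $(i,j)$ owned by some $j\in T$. Then $\|u\|\le2\|g\|/\sqrt D\le8b/\sqrt D$.

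In the anchoring inequality for $z_i$, discard the edges owned by $i$. They contribute at most $4\nu\|z_i\|^2\le\frac D{16}\|z_i\|^2$. At most $2D$ edges remain, and on each of them $|z_i(j)|\le\sqrt\nu(5a'+g_j1_{j\in T})$. Therefore $\|z_i\|\le4\sqrt\nu(5\sqrt2a'+u_i)$. Take $w=4\sqrt\nu\,u$. $\square$

The *output* of a sweep is the matrix $\mathbf X'_{ij}=x_i\cdot\mathbf X_{:j}$. It has rank at most $R$, and
$$(\mathbf X'-\mathbf M)_{ij}=z_i(j)+\mathbf E_{ij},\qquad|\mathbf E_{ij}|\le\sqrt\nu\,c_j(\mathbf X).\tag{3}$$
In particular, its $i$th row error is at most $\|z_i\|+\sqrt\nu\|\mathbf X-\mathbf M\|$.

*Proof of Proposition 1.* Sweep with $k_j=a$ for all $j$. Since $\|\mathbf X_0-\mathbf M\|\le2a$, Lemma 4 and (3) show that the row errors of the output are $(\Gamma a,qb)$-bounded. Setting $\mathbf P_{ij}=z_i(j)$ and using Fact 1 gives (1) for $t=1$. The pair $(\Gamma a,qb)$ again satisfies the hypothesis, so we transpose and repeat. $\square$

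## C Recovery in root mean square

### C.1 A low-rank online learner

We use matrix multiplicative weights with random projections, following Arora and Kale [2]. For a symmetric $n\times n$ matrix define
$$\|\mathbf Z\|_\diamond=\|\mathbf Z\|_{\rm F}+\max_\pi\sum_v|\mathbf Z_{v\pi(v)}|,$$
where $\pi$ ranges over permutations.

**Lemma 5.** *Let $\tau>0$, $\xi,\zeta\in(0,1)$ and $T=\lceil64\xi^{-2}\log n\rceil$. There is a randomized procedure that in round $t$ outputs $\mathbf W_t\succeq0$ of trace $\tau$ and rank $O(\xi^{-2}\log(nT/\zeta))$. It then receives a symmetric $\mathbf L_t$, which may depend on $\mathbf W_t$ and satisfies $|\langle\mathbf L_t,\mathbf Z\rangle|\le\|\mathbf Z\|_\diamond$ for all symmetric $\mathbf Z$. With probability $1-\zeta$, every $\mathbf W^\star\succeq0$ of trace $\tau$ satisfies*
$$\frac1T\sum_{t\le T}\langle\mathbf L_t,\mathbf W_t-\mathbf W^\star\rangle\le\xi\tau .$$
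*The procedure uses $\mathrm{poly}(T,\log(1/\zeta))$ vector operations and products of the $\mathbf L_t$ with vectors.*

*Proof.* Testing on rank-one matrices gives $\|\mathbf L_t\|_{\rm op}\le2$. Let $\mathbf A_t=-\frac12\sqrt{\log n/T}\sum_{u<t}\mathbf L_u$ and $\mathbf P_t=\tau e^{\mathbf A_t}/\mathrm{Tr}\,e^{\mathbf A_t}$. For every loss sequence, the regret bound of [2] gives
$$\frac1T\sum_t\langle\mathbf L_t,\mathbf P_t-\mathbf W^\star\rangle\le4\tau\sqrt{\log n/T}\le\xi\tau/2 .$$

Multiply $e^{\mathbf A_t/2}$ by a fresh Gaussian matrix with $O(\xi^{-2}\log(nT/\zeta))$ columns. Let $\mathbf W_t$ be the Gram matrix of the resulting rows, scaled to trace $\tau$. Since $\|\mathbf A_t\|_{\rm op}\le T$, we may replace the exponential by a Taylor polynomial of degree $O(T)$, with relative error $\xi/100$ on each eigenvalue. By the Johnson–Lindenstrauss lemma, with probability $1-\zeta$,
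$$|(\mathbf W_t-\mathbf P_t)_{uv}|\le\tfrac\xi4\sqrt{(\mathbf P_t)_{uu}(\mathbf P_t)_{vv}}\quad\text{for all }t,u,v.$$
This implies $\|\mathbf W_t-\mathbf P_t\|_\diamond\le\xi\tau/2$, and the claim follows. $\square$

### C.2 Reducing the average error

**Lemma 6.** *Let $\Omega'\subseteq\Omega$ contain a $D$-good graph $G$. Let $\mathbf X$ have rank at most $r$ and $(a,b)$-bounded row and column errors, where $b\le a$ and $8D\Delta\le b^2/a$. In time $m\,\mathrm{poly}(Da/b,\log(d/\zeta))$ and with probability $1-\zeta$, we can compute from $\Omega'$ a matrix $\mathbf X'$ of rank at most $r$ with $\|\mathbf X'-\mathbf M\|\le70\sqrt\nu\,b$.*

*Proof.* Put $\epsilon=b^2/(2a)$, $\lambda=8a^2d/\epsilon$ and $\tau=4r\lambda$.

*A surrogate for the nuclear norm.* Let $\mathbf X_+=\mathbf U_+\mathbf\Sigma_+\mathbf V_+^\top$ keep the singular values of $\mathbf X$ that are at least $\lambda$. Let $\mathcal P_+$ project onto its tangent space, and let $\mathbf O=\mathbf U_+\mathbf V_+^\top$. For a $4d\times4d$ matrix $\mathbf W\succeq0$ with $d\times d$ blocks, write $\mathbf K=\mathcal P_+\mathbf W_{12}$ and define
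$$\mathbf X(\mathbf W)=\mathbf X_++\mathbf K+\mathbf W_{34},$$
$$\psi(\mathbf W)=\|\mathbf X_+\|_*+\langle\mathbf O,\mathbf K\rangle+\|\mathbf K\|_{\rm F}^2/\lambda+\tfrac12\mathrm{Tr}(\mathbf W_{33}+\mathbf W_{44}).$$

We claim $\|\mathbf X(\mathbf W)\|_*\le\psi(\mathbf W)$. The trace term bounds $\|\mathbf W_{34}\|_*$. For the rest, write $\mathbf K=\mathbf U_+\mathbf A_1^\top+\mathbf A_2\mathbf V_+^\top$ with $\mathbf U_+^\top\mathbf A_2=0$. Then
$$\mathbf X_++\mathbf K=(\mathbf U_+\mathbf\Sigma_+^{1/2}+\mathbf A_2\mathbf\Sigma_+^{-1/2})(\mathbf V_+\mathbf\Sigma_+^{1/2}+\mathbf A_1\mathbf\Sigma_+^{-1/2})^\top-(\mathbf A_2\mathbf\Sigma_+^{-1/2})(\mathbf A_1\mathbf\Sigma_+^{-1/2})^\top.$$
Applying $\|\mathbf L\mathbf R^\top\|_*\le\frac12(\|\mathbf L\|_{\rm F}^2+\|\mathbf R\|_{\rm F}^2)$ to both products proves the claim.

Next, let $\mathbf W^\star\succeq0$ have minimum trace subject to $\mathbf W^\star_{12}=\mathcal P_+(\mathbf M-\mathbf X)$ and $\mathbf W^\star_{34}=\mathbf M-\mathcal P_+\mathbf M$. Since $\mathcal P_+\mathbf X=\mathbf X_+$, we have $\mathbf X(\mathbf W^\star)=\mathbf M$. Since $\|\mathbf M-\mathbf X\|_{\rm F}\le2ad$,
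$$\mathrm{Tr}\,\mathbf W^\star=2\|\mathbf W_{12}^\star\|_*+2\|\mathbf W_{34}^\star\|_*\le2r\lambda+8\sqrt{2r}\,ad\le\tau .$$
Add a multiple of the identity to $\mathbf W_{11}^\star$ to make the trace exactly $\tau$. By duality, $\langle\mathbf O,\mathbf M\rangle+\|\mathbf M-\mathcal P_+\mathbf M\|_*\le\|\mathbf M\|_*$. Hence
$$\psi(\mathbf W^\star)\le\|\mathbf M\|_*+(2ad)^2/\lambda=\|\mathbf M\|_*+\epsilon d/2 .$$

*The convex program.* Let $\omega(\mathbf W)$ be the maximum weight of a matching in $\Omega'$, with edge weights $(|\mathbf X(\mathbf W)-\mathbf Y|_e-\Delta)_+$. Let $v_1,v_2$ be the vectors of root-mean-square row and column norms of $\mathbf X(\mathbf W)-\mathbf X$, and put
$$\chi(\mathbf W)=d\sum_{l=1}^2\big(\|(v_l-a)_+\|-b\big)_+ .$$
Both $\omega$ and $\chi$ are convex and vanish at $\mathbf W^\star$. We approximately minimize $f=\psi+4D\omega+\chi$ using Lemma 5.

Given $\mathbf W_t$, compute a greedy weighted matching $\mathcal M$ on the edges of positive weight. Its weight is at least $\omega(\mathbf W_t)/2$. Let $s_e$ be the sign of $(\mathbf X(\mathbf W_t)-\mathbf Y)_e$. Define the affine function $\ell_t$ as the linearization of $\psi+\chi$ at $\mathbf W_t$, plus
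$$8D\sum_{e\in\mathcal M}\big(s_e(\mathbf X(\mathbf W)-\mathbf Y)_e-\Delta\big).$$
Then $\ell_t(\mathbf W_t)\ge f(\mathbf W_t)$ and $\ell_t(\mathbf W^\star)\le\psi(\mathbf W^\star)$.

The function $\ell_t$ is $L$-Lipschitz in $\|\cdot\|_\diamond$ with $L=O(Dr)$, for the following reasons.

- The trace term and the matching sum over $\mathbf W_{34}$ are controlled by the permutation part of the norm.
- A signed matching has operator norm at most $1$, so its image under $\mathcal P_+$ has Frobenius norm at most $\sqrt{2r}$.
- The other gradients have Frobenius norm $O(\sqrt r+\tau/\lambda)=O(r)$.

All these gradients are sparse plus low-rank, so they can be formed and applied within the stated time. Feed $\nabla\ell_t/L$ to Lemma 5, with $\xi=\epsilon d/(2L\tau)$. By convexity, the average iterate $\overline{\mathbf W}$ satisfies $f(\overline{\mathbf W})\le\|\mathbf M\|_*+\epsilon d$.

*The error.* Let $\mathbf H=\mathbf X(\overline{\mathbf W})-\mathbf M$, and evaluate $\omega$ and $\chi$ at $\overline{\mathbf W}$. By König's edge-coloring theorem, $G$ is a union of at most $2D$ matchings. So
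$$\sum_{e\in G}|\mathbf H_e|\le2D\omega+4dD\Delta\le2D\omega+\epsilon d .$$
The certificate in (G3) has operator norm at most $1$, and hence entries of size at most $1$. The subgradient inequality for the nuclear norm gives
$$\|\mathbf M+\mathbf H\|_*\ge\|\mathbf M\|_*+\langle\mathbf S-\mathbf S_\perp,\mathbf H\rangle+\|\mathbf H_\perp\|_*\ge\|\mathbf M\|_*+\tfrac14\|\mathbf H_\perp\|_*-\sum_{e\in G}|\mathbf H_e| .$$
Combining these with the bound on $f(\overline{\mathbf W})$ yields
$$\tfrac14\|\mathbf H_\perp\|_*+2D\omega+\chi\le2\epsilon d .$$
The absolute entries of $\mathbf H_\perp$ on a matching sum to at most $\|\mathbf H_\perp\|_*$. It follows that $\sum_{e\in G}|(\mathbf H_{\mathcal T})_e|\le19D\epsilon d$.

Since $\chi\le bd$, the row and column norms of $\mathbf H$ are $(2a,3b)$-bounded, and $\|\mathbf H\|\le5a$. By incoherence, $|(\mathbf H_{\mathcal T})_{ij}|\le9\nu a+\sqrt\nu(\alpha_i+\beta_j)$ with $\|\alpha\|,\|\beta\|\le3b$. Splitting on whether this entry exceeds $18\nu a$ in size,
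$$(\mathbf H_{\mathcal T})_{ij}^2\le18\nu a|(\mathbf H_{\mathcal T})_{ij}|+8\nu(\alpha_i^2+\beta_j^2).$$
Sum over $G$ and use (G1) and (G2). This gives $\frac12\|\mathbf H_{\mathcal T}\|^2\le171\nu b^2+288\nu b^2$. Also $\|\mathbf H_\perp\|\le8\epsilon\le4b$. Thus $\|\mathbf H\|\le35\sqrt\nu\,b$.

Return the best rank-$r$ approximation of $\mathbf X(\overline{\mathbf W})$. This at most doubles the error. $\square$

*Proof of Proposition 2.* Since $\mathbf M\in\mathcal T$, (G1) and (G2) show that $\mathbf X=0$ has error at most $\delta=2(\max_{\Omega'}|\mathbf Y_e|+\Delta)$. We halve $\delta$ repeatedly.

Apply Proposition 1 with parameters $(7D^2\delta,\delta)$ and $t=1+\lceil2/\eta\rceil$. By (1), the row and column errors become $(a,b)$-bounded, where $a=14\sqrt\nu\,\Gamma^tD^2\delta$ and $b=2\sqrt\nu\,q^{t-1}\delta$.

Here $a/b\le D^{O(1/\eta)}$, so Lemma 6 applies as long as $\delta$ exceeds a threshold $\delta_0=D^{O(1/\eta)}\Delta$. Our assumption on $D$ gives $q^2\le(280\nu)^{-\eta}$. The new error is therefore at most $140\nu q^{t-1}\delta\le\delta/2$. There are logarithmically many phases, and we choose $\zeta$ accordingly. $\square$

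## D Certifying columns and localizing the error

*Proof of Proposition 3.* By Lemma 1, $\Omega^\star\cap\Omega_{1/3}$ is $(D/3)$-good with probability $1-O(d^{-3})$. Using only $\Omega_{1/3}$, apply Proposition 2, and then two sweeps of Proposition 1 with parameters $(D^4\delta_0,\delta_0)$. Call the result $\mathbf X^\sharp$.

Put $A=\sqrt\nu\,\Gamma^2D^4\delta_0$ and $a_\star=18A$. By (1), $\mathbf X^\sharp-\mathbf M=\mathbf P+\mathbf E$, where the columns of $\mathbf P$ lie in $U$ and
$$|\mathbf P_{ij}|\le A+\beta_j,\qquad|\mathbf E_{ij}|\le A+\alpha_i,\qquad\|\alpha\|,\|\beta\|\le A/D^4 .$$
Call a vertex *large* if its coordinate of $\alpha$ or $\beta$ exceeds $A$. There are at most $2d/D^8$ large vertices.

Let $\mathcal V=\{e:|\mathbf X^\sharp-\mathbf Y|_e>5A\}$. Scan $\mathcal V\cap\Omega_{2/3}$, and let $\mathcal C$ be the set of unmatched columns. Every entry of $\mathcal V$ touches a large vertex, so the matching has at most $2d/D^8$ edges. Together with $\|\mathbf X^\sharp-\mathbf M\|\le3A$, this proves item 1.

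Suppose $c_j(\mathbf X^\sharp)>18A$. Then $\|\mathbf P_{:j}\|>16A$. By Fact 1, at least $3d/(4\nu)$ coordinates of $\mathbf P_{:j}$ have size at least $\|\mathbf P_{:j}\|/2>8A$. Each of these is an entry of $\mathcal V$ unless its row is large. After removing large and matched rows, at least $d/(2\nu)$ remain. So if $j\in\mathcal C$, then $j$ was missed in the sense of Lemma 2, with $\gamma=1/(2\nu)$.

It remains to bound the numbers of missed columns and unanchored rows. There is nothing to prove if $B\ge d$. Otherwise, for each fixed set $F'$ of at most $B$ entries, consider the run of the algorithm on $\Omega^\star\cup F\cup F'$, with the same labels and coins. Lemma 2 applies to this run, at times $1/3$ and $2/3$. There are at most $d^{3B}$ choices of $F'$, and $2d^{3B}d^{-9(B+1)}\le2d^{-9}$. So with probability $1-2d^{-9}$, neither failure event of Lemma 2 occurs in any of these runs. The actual run is one of them. $\square$

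*Proof of Proposition 4.* Set $k_j=a$ for $j\in\mathcal C$, and $k_j=\Gamma^2a$ otherwise. We maintain a matrix $\mathbf X$ and a number $b\in[2\sigma,3a_\star]$ with $\|(c(\mathbf X)-k)_+\|\le b$. This invariant implies $7D^2b\le a$ and $\|\mathbf X-\mathbf M\|\le\|k\|+b\le3a$.

Start with $\mathbf X=\mathbf X^\sharp$ and $b=a_\star+2\sigma$. Each round has three steps and uses all of $\Omega$.

*Row sweep.* Apply Lemma 3 with the vector $k$. By Lemma 4 and (3), a row anchored by $\mathcal C$ has error at most $\Gamma a+w_i$. Each of the other rows, of which there are at most $B$, has error at most $\Gamma^3a+w_i$. Since $qb+\sigma\le b$, the row errors are $(\Gamma a,b)$-bounded.

*Column sweep.* Apply the transpose of Proposition 1 once. This gives $\mathbf X'$ with $c_j(\mathbf X')\le\Gamma^2a+e_j$, where $e\ge0$ and $\|e\|\le b/4$.

*Reset.* For each $j\in\mathcal C$ with $\|(\mathbf X'-\mathbf X^\sharp)_{:j}\|\le3\Gamma^2a$, replace column $j$ of $\mathbf X'$ by that of $\mathbf X^\sharp$. The result is the new $\mathbf X$.

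We bound the excess of each new column error over $k_j$.

- If $j\notin\mathcal C$, the excess is at most $e_j$.
- Suppose $j\in\mathcal C$ and $c_j(\mathbf X^\sharp)\le a_\star$. If the column is replaced, the excess is zero. If not, then $c_j(\mathbf X')\ge2\Gamma^2a$, so $e_j\ge\Gamma^2a$ and the error is at most $2e_j$.
- At most $B$ columns of $\mathcal C$ remain. Each has error at most $4\Gamma^2a+e_j$.

The excess therefore has norm at most $b/2+4\Gamma^2a\sqrt{B/d}\le b/2+\sigma$. We take $b/2+\sigma$ as the new $b$. Since $\sigma\ge a_\star/\sqrt d$, we reach $b\le3\sigma$ after $O(\log d)$ rounds. Each round adds at most $r$ to the rank. $\square$

## E Optimal error against an oblivious adversary

*Proof of Theorem 1, part 1.* Let $Q\ge\nu$ be a sufficiently large polynomial in $\nu\log d$. Put $f=(100Q)^{-2}$, $\gamma=f^3$ and $\xi=\gamma/(2Q)$. Let $T$ be as in Lemma 5 with $n=2d$, and set $s_t=(t+1)/(2T+2)$ for $0\le t\le T$.

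*A first estimate.* The set $\Omega_{s_0}$ contains entries independently, each with probability at least $s_0p$. It is therefore an instance with $B=0$ and sampling rate $C\nu^2\log^2d/d$. Theorem 2, with $\eta=1$ and budget $1$, gives $\mathbf X$ of rank $O(r\log d)$ with
$$\|\mathbf M-\mathbf X\|_\infty\le Q\Delta,\qquad2\|\mathbf M-\mathbf X\|_*\le Q\Delta d=:\tau .$$
So some $\mathbf W^\star\succeq0$ of trace $\tau$ has upper right block $\mathbf M-\mathbf X$.

*Learning against fresh entries.* Run Lemma 5. In round $t$, let $\mathbf Z$ be the upper right block of $\mathbf W_t$, and let
$$\mathcal V_t=\{e:|\mathbf X+\mathbf Z-\mathbf Y|_e>2\Delta\}.$$
Scan $\mathcal V_t\cap\Omega_{s_t}$, and stop if the matching has at most $\gamma d$ edges. Otherwise, let $\langle\mathbf L_t,\mathbf W\rangle$ be the sum of the matched entries of the upper right block of $\mathbf W$, each multiplied by the sign of its current residual.

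In the latter case $\langle\mathbf L_t,\mathbf W_t-\mathbf W^\star\rangle>\gamma d\Delta=2\xi\tau$. By Lemma 5, we must stop within $T$ rounds.

The set $\mathcal V_t$ is determined by the history at time $s_{t-1}$. By Lemma 2 with $B=0$, with high probability no column is missed in any round. In the last round, every unmatched column therefore has at most $2\gamma d$ entries in $\mathcal V_t$.

*Certified columns.* Call a vertex $v$ *heavy* if $(\mathbf W_t)_{vv}>Q\Delta/f$. There are at most $fd$ heavy vertices. Let $\mathcal C$ consist of the columns that are neither heavy nor matched. Zero out $\mathbf Z$ on heavy rows and on columns outside $\mathcal C$, and add the result to $\mathbf X$ to obtain $\mathbf X^\sharp$.

In a column $j\in\mathcal C$, the error of $\mathbf X^\sharp$ is at most $Q\Delta$ on heavy rows, at most $2Q\Delta/f$ on the other entries of $\mathcal V_t$, and at most $3\Delta$ elsewhere. Hence
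$$c_j(\mathbf X^\sharp)\le3\Delta+Q\Delta\sqrt f+(2Q\Delta/f)\sqrt{2\gamma}\le4\Delta .$$
At most $2fd\le d/(4\nu)$ columns lie outside $\mathcal C$, and each has error at most $Q\Delta$. Thus $\|\mathbf X^\sharp-\mathbf M\|\le5\Delta$. The best rank-$r$ approximation $\mathbf X_0$ of $\mathbf X^\sharp$ has $\|\mathbf X_0-\mathbf M\|\le10\Delta$.

*Extrapolation.* By Lemma 2 at time $1/2$, with high probability $\mathcal C$ anchors every row in $\Omega^\star$. Also, with high probability $\Omega^\star$ has degrees at most $2D$.

Apply Lemma 3 to $\mathbf X^\sharp$ and $\Omega$, with $k_j=4\Delta$ on $\mathcal C$, $k_j=\infty$ elsewhere, and $b=\Delta/\sqrt d$. Then $\|g\|_\infty\le4\Delta$, so $|z_i(j)|\le20\sqrt\nu\Delta$ on all observed entries with $j\in\mathcal C$. Anchoring gives $\|z_i\|\le80\sqrt\nu\Delta$ for every $i$.

The same procedure on the transpose gives vectors $y_j$ with $\|y_j\|\le\sqrt\nu$, whose defects $z'_j\in U$ obey the same bound. Output
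$$\widehat{\mathbf M}_{ij}=d^{-2}x_i^\top\mathbf X_0\,y_j .$$
This matrix has rank at most $r$. Its factors can be computed within the time bound, because the $x_i$ and the $y_j$ lie in known subspaces of low dimension. Finally,
$$\widehat{\mathbf M}_{ij}-\mathbf M_{ij}=d^{-2}x_i^\top(\mathbf X_0-\mathbf M)y_j+z_i\cdot y_j+z'_j(i).$$
The three terms are at most $10\nu\Delta$, $80\nu\Delta$ and $80\nu\Delta$ in size. $\square$

## F Lower bounds

### F.1 The oblivious model

*Proof of Theorem 1, part 2.* Let $u=(\sqrt\nu,1,\dots,1)$ and $u'=(\sqrt\nu/2,1,\dots,1)$. Choose $r-1$ disjoint blocks in $\{2,\dots,d\}$, each of size $2\lfloor(d-1)/(2r)\rfloor\ge d/(2r)$. Let $f_l$ be a balanced sign vector supported on block $l$. Set
$$\mathbf M_1=2\Delta uu^\top+\sum_lf_lf_l^\top,\qquad\mathbf M_2=4\Delta u'u'^\top+\sum_lf_lf_l^\top.$$
Both matrices have rank $r$. The first diagonal entry of each projector is at most $\nu/d$, and the others are at most $\frac1{d-1}+\frac{2r}d\le\frac\nu d$.

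The matrices differ by $\nu\Delta$ at $(1,1)$ and by at most $2\Delta$ elsewhere. Fixed noise of size $\Delta$ can therefore make them agree off $(1,1)$. That entry is unobserved with probability $1-p$, and the claim follows. $\square$

### F.2 Constructing a cascade

Assume the hypotheses of Theorem 3, and let $n=\lfloor r/2\rfloor$. Give each of the $2d$ vertices $v$ an independent uniform *key* $\kappa_v\in\{\pm1\}^n$. For $\phi=(\phi_v)\in\mathbb R^{2dn}$, a row vertex $i$ and a column vertex $j$, define
$$\mathcal L(\phi)_{ij}=\langle\phi_i,\kappa_j\rangle+\langle\phi_j,\kappa_i\rangle .$$
The map $\mathcal L$ is linear, and its values have rank at most $r$.

We use the following fact [23, Theorem 4.6.1]. Consider an $N\times n'$ matrix with independent entries, each standard Gaussian or a uniform sign. With probability $1-2e^{-t^2}$, all its singular values lie in $\sqrt N\pm O(\sqrt{n'}+t)$.

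**Lemma 7.** *Let $G$ contain each entry independently with probability $2p$. There are functions $h\in\mathbb R^{2dn}$ and $J\subseteq G$ of $(G,\kappa)$ such that $\mathbf H=\mathcal L(h)$ always satisfies*
$$\mathbf H=0\text{ on }G\setminus J,\qquad|\mathbf H|\le1\text{ on }J,\qquad|J|\le B,\qquad p|J|\le e^{-20},\qquad\|h\|_2\le2d^{3/2}.$$
*With probability $1-o(1)$, also $\|\mathbf H\|_\infty\ge B^{\theta_-}/(e\,r^{3/2}\sqrt{\log D})$.*

*Proof.* Let $w=\log D$ and $L=\log_DB$. Let $k\ge0$ be the largest integer with $(3D)^{k+2}\le B^{1-1/w}$. Then
$$L-3L/w-3\le k\le L,\qquad(3D)^{k+2}\le d^{1-1/w}\le e^{-20}d .$$
Let $S_t$ be the set of vertices at distance $t$ from row $1$ in $G$. The *parents* of $v\in S_t$ are its neighbors in $S_{t-1}$. The following three events hold with probability $1-o(1)$.

(a) All degrees are at most $3D$. This is a Chernoff bound.

(b) Every vertex of $S_1\cup\dots\cup S_k$ has at most $s=\lceil3w\rceil$ parents. To see this, expose the layers in order. As long as $|S_t|\le(3D)^t$ and $t<k$, the number of neighbors in $S_t$ of an unvisited vertex is dominated by a binomial variable of mean at most $d^{-1/w}$. It reaches $s$ with probability at most $d^{-s/w}\le d^{-3}$.

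(c) For each such vertex, the Gram matrix of its parents' keys is at least $\frac n4\mathbf I$. This follows from the singular value bound, since the keys are independent of $G$ and $n$ exceeds a large multiple of $\log d$.

Put $g_v=e_1$ at the root. For $v\in S_t$ with $1\le t\le k$, let $g_v$ be the minimum-norm solution of
$$\langle g_v,\kappa_u\rangle=-\langle g_u,\kappa_v\rangle\quad\text{for all parents }u\text{ of }v.$$
Set $g_v=0$ if (b) or (c) fails at $v$, and also for all vertices outside these layers. Then
$$\|g_v\|_2^2\le\frac4n\sum_{u\text{ parent of }v}\langle g_u,\kappa_v\rangle^2.\tag{4}$$

Let $J$ be the set of edges touching $S_0\cup\dots\cup S_k$. Under (a), $D|J|\le(3D)^{k+2}$, which gives both bounds on $|J|$. Under (b) and (c), $\mathcal L(g)$ vanishes on all edges of $G$ except those from some $u\in S_k$ to some $v\in S_{k+1}$. There it equals $\langle g_u,\kappa_v\rangle$.

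Fix $G$ satisfying (a) and (b). Let $m_t=\max_{v\in S_t}(\mathbb E\|g_v\|_2^w)^{1/w}$, with the expectation over the keys. For $u\in S_t$, the vector $g_u$ depends only on keys in layers $0,\dots,t$. So for $v\in S_{t+1}$, Khintchine's inequality gives $(\mathbb E|\langle g_u,\kappa_v\rangle|^w)^{1/w}\le\sqrt w\,m_t$.

By (4) and Minkowski's inequality, $m_{t+1}^2\le(4sw/n)m_t^2$. Hence $m_k\le\lambda^k$, where $\lambda=4w/\sqrt n$. At most $B=e^{Lw}$ edges join $S_k$ to $S_{k+1}$. By Markov's inequality, with probability $1-1/D$ all their values are at most
$$z:=e^{L+1}\sqrt w\,\lambda^k$$
in size.

If this event and (a)–(c) all hold, set $h=g/z$. Otherwise set $h=0$ and $J=\emptyset$. By (4), $\|g_v\|_2^2\le(4s)^k\le d$. Also $1/z\le n^{k/2}\le\sqrt d$. These give the bound on $\|h\|_2$.

Finally, on the good event, $|\mathbf H_{1j}|=1/z$ for any column $j$ outside the first $k$ layers, and such a column exists. Since $\lambda\ge r^{-1/2}\ge D^{-1/2}$, the bounds on $k$ give $\lambda^{-k}\ge\lambda^{-L}r^{-3/2}e^{-3L/2}$. Therefore
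$$\frac1z\ge\frac{(e^5\lambda^2)^{-L/2}}{e\,r^{3/2}\sqrt w}\ge\frac{\big(r/(10^4w^2)\big)^{L/2}}{e\,r^{3/2}\sqrt w}=\frac{B^{\theta_-}}{e\,r^{3/2}\sqrt w}.\qquad\square$$

### F.3 Forging the cascade with fixed noise

*Proof of Theorem 3.* By scaling, let $\Delta=3\sqrt{\log d}$. Draw the keys, a vector $\phi\sim\mathcal N(0,d^4\mathbf I)$, and a uniform sign $s$, all independently. Let $\mathbf M=\mathcal L(\phi)$.

We have $\mathbf M=d^2\mathbf A_1\mathbf A_2^\top$, where $\mathbf A_1$ has rows $(\phi_i/d^2,\kappa_i)$ and $\mathbf A_2$ has rows $(\kappa_j,\phi_j/d^2)$. With probability $1-o(1)$, both factors have singular values in $[\sqrt d/2,3\sqrt d/2]$ and squared row norms at most $3n$. In that case $\mathbf M$ is $6$-incoherent, has condition number at most $9$, and has entries at most $d^3$ in size.

*A planted experiment.* Independently put each entry in $\Omega^\star$ with probability $p$, in $\Omega^\circ$ with probability $p$, and in neither otherwise. Apply Lemma 7 to $G=\Omega^\star\cup\Omega^\circ$. Let $F'=\Omega^\circ\cap J$ and
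$$\mathbf N=\mathbf\Xi+s\,\mathbf H\circ\mathbf 1_{F'},$$
where $\mathbf\Xi$ is an independent standard Gaussian matrix and $\circ$ is the entrywise product. Reveal $\mathbf M+\mathbf N$ on $\Omega^\star\cup F'=\Omega^\star\cup J$.

*Every estimator fails in this experiment.* Replace $\phi$ by $\bar\phi-sh/2$, where $\bar\phi\sim\mathcal N(0,d^4\mathbf I)$ is independent of everything else. This changes the joint law by at most $\max\|h\|_2/d^2=o(1)$ in total variation. Now $\mathbf M=\mathcal L(\bar\phi)-s\mathbf H/2$, and each revealed entry equals
$$\mathcal L(\bar\phi)_e+\mathbf\Xi_e+\tfrac12s\,\varepsilon_e\mathbf H_e,$$
where $\varepsilon_e=1$ on $\Omega^\circ$ and $\varepsilon_e=-1$ on $\Omega^\star$.

Condition on $G,\kappa,\bar\phi,\mathbf\Xi$ and $\Omega^\star\setminus J$. This fixes $\mathbf H$, $J$ and the revealed set. The signs $(\varepsilon_e)_{e\in J}$ are still independent and uniform, and $\mathbf H$ vanishes on $G\setminus J$. So the data are independent of $s$.

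The two possible values of $\mathbf M$ differ by $\mathbf H$. Any estimator thus has error at least $\|\mathbf H\|_\infty/2$ with conditional probability at least $1/2$. By Lemma 7 and $r\ge C\log d$, the error in the planted experiment is at least $r^{-3}B^{\theta_-}\Delta$ with probability at least $1/2-o(1)$.

*The planted noise is nearly independent of the sample.* Return to the original planted experiment, and condition on $(\kappa,\phi,s,\Omega^\star)$. The law of $\mathbf N$ is then a Gaussian mixture with random mean $v=s\mathbf H\circ\mathbf 1_{F'}$. Its $\chi^2$-divergence from the standard Gaussian satisfies
$$1+\chi^2=\mathbb E\exp\langle v,v'\rangle,$$
where $v'$ is built from a conditionally independent copy $\Omega^{\circ\prime}$ of $\Omega^\circ$ [14].

We have $\langle v,v'\rangle\le|J\cap\Omega^{\circ\prime}|$. Given $\Omega^\circ$, this count is dominated by a binomial variable with parameters $|J|$ and $2p$. Hence $1+\chi^2\le\exp(2(e-1)e^{-20})$, and the total variation distance is below $10^{-3}$.

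*The adversary.* In the real experiment, $\mathbf N$ is standard Gaussian and independent of $(\kappa,\phi,s,\Omega^\star)$. The adversary draws $\Omega^\circ$ from its conditional law in the planted experiment, given $(\kappa,\phi,s,\Omega^\star,\mathbf N)$. It adds $F'=\Omega^\circ\cap J$, which has at most $B$ entries.

Both experiments use the same conditional law for $\Omega^\circ$, so they are within $10^{-3}$ in total variation. The estimator therefore fails with probability at least $0.49$ in the real experiment. This proves the statement for Gaussian noise.

With probability $1-o(1)$, $\mathbf M$ has the stated properties and $\|\mathbf N\|_\infty\le\Delta$. The tuple $(\kappa,\phi,s,\mathbf N)$ is independent of $\Omega^\star$. By averaging, we can fix it so that the instance is valid and the failure probability is at least $2/5$. $\square$
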